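\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Mset}{\langle M\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{\textsc{The Path-Complete Bound on the Value Function of Switched Systems: A Direct Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns a theorem of Ninite, Banse, Berger and Jungers on arbitrarily switched systems with nonnegative stage costs. Given nonnegative functions that satisfy graph-based Bellman inequalities relative to a reachability graph, the theorem states that a min--max combination of these functions bounds the worst-case cost of an explicit feedback policy. The original proof first derives a robust Bellman inequality for this combination, and then applies a separate verification result. We replace the two stages by one induction, whose step is a single line of inequalities: the bound is treated as a budget, and the policy always selects a node that it can afford. The robust Bellman inequality follows as a by-product. The same induction applies to nonnegative vector-valued costs, provided the controller keeps track of its budget. In that setting, the state feedback and Bellman function on which the original proof relies need not exist.
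\end{abstract}

\section{Introduction}

A controller for a switched system under arbitrary switching must perform well against every sequence of modes. Its worst-case cost is generally hard to compute, so one looks for upper bounds that can be certified by one-step inequalities.

Ninite, Banse, Berger and Jungers~\cite{ninite} obtain such bounds from path-complete graphs. They attach a nonnegative function to each node of a graph, and a local policy to certain sets of nodes, which form a \emph{reachability graph}. Their main result \cite[Theorem~1]{ninite} turns any solution of the associated graph-based Bellman inequalities into a feedback policy $\phi$ and an upper bound $V$ on its worst-case cost.

In this note, we prove that result by bookkeeping. The controller starts with the budget $V(x_0)$ and pays each stage cost out of it. A set of nodes is \emph{affordable} if none of its functions exceeds the remaining budget at the current state. After the policy of an affordable set is applied, some set is again affordable. Hence the budget never becomes negative.

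\paragraph*{Contributions}
\begin{itemize}
\item We prove \cite[Theorem~1]{ninite} at full strength by one induction, with no auxiliary result (Theorem~\ref{thm:main}). The proof needs no intermediate Bellman inequality, no verification proposition, no maximizing node and no maximization over the modes.
\item We show that the intermediate step is avoided, not merely hidden. For nonnegative vector-valued costs and componentwise inequalities, the same induction certifies a controller that stores its remaining budget (Theorem~\ref{thm:vector}). There are instances in which no state feedback achieves that guarantee (Example~\ref{ex:vector}).
\end{itemize}
The proof in \cite{ninite} is already short and elementary, so the gain is modest in absolute terms. Remark~\ref{rem:comparison} states what is removed and what the two proofs share.

\paragraph*{Related work}
Path-complete graphs are due to Ahmadi, Jungers, Parrilo and Roozbehani~\cite{ahmadi}. For systems without inputs or costs, Angeli et al.\ \cite[Theorem~1]{angeli} build a min--max common Lyapunov function from two propagation rules, one for minima and one for maxima. Della Rossa et al.~\cite{dellarossa} treat feedback stabilization with complete graphs. Cost bounds for complete and co-complete graphs appear in~\cite{conference}, again through a Bellman inequality and a verification result. To our knowledge, the proof in~\cite{ninite} is the only previous proof of the general theorem.

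Another classical argument chains the inequalities along one path of the graph; see \cite[Theorem~3.4]{anand} and \cite[Theorem~1]{abate} for recent instances. It does not apply directly here, because the policy selects a new set of nodes at every step, and consecutive selections need not be joined by an edge.

The budget viewpoint is not new. It is a discrete-time counterpart of the description of the epigraph of a value function as a viability kernel, due to Aubin and Frankowska~\cite{aubin}, and it underlies energy games~\cite{energy}. Reading graph-based inequalities as inclusions between sublevel sets also appears in \cite[Figure~5]{angeli} and in the invariant multi-sets of~\cite{multisets}. Our contribution is to apply this viewpoint to the theorem of~\cite{ninite}.

\paragraph*{Outline}
Sections~\ref{sec:problem} and~\ref{sec:prelim} contain only definitions. The proof is in Section~\ref{sec:main}, and Section~\ref{sec:vector} treats vector-valued costs.

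\paragraph*{Notation}
We write $\N=\{0,1,\ldots\}$ and $\Mset=\{1,\ldots,M\}$. Inequalities between vectors are componentwise, and empty sums are zero.

\section{Problem statement}\label{sec:problem}

The setting is that of~\cite{ninite}. Given maps $f_i:\R^n\times\R^m\to\R^n$ for $i\in\Mset$, the state evolves according to
\begin{equation}\label{eq:system}
x_{k+1}=f_{\sigma(k)}(x_k,u_k),\qquad k\in\N.
\end{equation}
The controller chooses the input $u_k$, but has no influence on the \emph{switching signal} $\sigma:\N\to\Mset$. Each step incurs the cost $c(x_k,u_k)$, where $c:\R^n\times\R^m\to\R_{\ge0}$. A \emph{policy} is a map $\phi:\R^n\to\R^m$. No regularity is required of any of these maps.

\begin{definition}[Value functions]\label{def:value}
For a policy $\phi$, a signal $\sigma$ and a state $x_0$, let $(x_k)_{k\in\N}$ solve~\eqref{eq:system} with $u_k=\phi(x_k)$. The \emph{cost-to-go}, the \emph{closed-loop value function} and the \emph{optimal value function} are, respectively,
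\[
J^\phi_\sigma(x_0)\coloneqq\sum_{k=0}^\infty c(x_k,\phi(x_k)),\qquad
J^\phi(x_0)\coloneqq\sup_\sigma J^\phi_\sigma(x_0),\qquad
J^\star(x_0)\coloneqq\inf_\phi J^\phi(x_0).
\]
They take values in $[0,\infty]$.
\end{definition}

The problem is to produce a policy $\phi$ together with a function $V\ge J^\phi$.

\section{Preliminaries}\label{sec:prelim}

A \emph{labeled graph} $\calG=(\calS,\calE)$ has a finite nonempty node set $\calS$ and an edge set $\calE\subseteq\calS\times\calS\times\Mset$. The edge $(\alpha,\beta,i)$ goes from $\alpha$ to $\beta$ and has label $i$. The graph is \emph{path-complete} if every finite word over $\Mset$ labels some path.

\begin{definition}[Reachability graph~\cite{ninite}]\label{def:reach}
Let $\calH=(\calS_\calH,\calE_\calH)$ be a labeled graph whose nodes are nonempty subsets of $\calS$.\footnote{Nonemptiness is implicit in~\cite{ninite}, where it is needed for the extrema in~\eqref{eq:policy} and~\eqref{eq:V} to be defined.} It is a \emph{reachability graph} of $\calG$ if:
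\begin{itemize}
\item[(i)] for all $A\in\calS_\calH$ and $i\in\Mset$, there is an edge $(A,B,i)\in\calE_\calH$;
\item[(ii)] for all $(A,B,i)\in\calE_\calH$ and $\beta\in B$, there is $\alpha\in A$ with $(\alpha,\beta,i)\in\calE$.
\end{itemize}
\end{definition}

\section{Deriving the upper bound on the value function by one induction}\label{sec:main}

Let $\calH$ be a reachability graph of $\calG$. Consider functions $V_\alpha:\R^n\to\R_{\ge0}$ for $\alpha\in\calS$, and local policies $\pi_A:\R^n\to\R^m$ for $A\in\calS_\calH$. The \emph{graph-based Bellman inequalities} of~\cite{ninite} require that
\begin{equation}\label{eq:graph}
V_\alpha(x)\ge c(x,\pi_A(x))+V_\beta\bigl(f_i(x,\pi_A(x))\bigr)
\end{equation}
for all $x\in\R^n$, all $A\in\calS_\calH$ and all $(\alpha,\beta,i)\in\calE$ with $\alpha\in A$. The associated policy, with ties broken arbitrarily, is
\begin{equation}\label{eq:policy}
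\phi(x)\coloneqq\pi_{A^\star(x)}(x),\qquad
A^\star(x)\in\argmin_{A\in\calS_\calH}\,\max_{\alpha\in A}V_\alpha(x).
\end{equation}

The statement in~\cite{ninite} also takes $\calG$ to be path-complete and the $V_\alpha$ to lie in a template of nonnegative functions. We omit these two assumptions, since the proof needs only the reachability graph and nonnegativity.

\begin{theorem}[{\cite[Theorem~1]{ninite}}]\label{thm:main}
Consider system~\eqref{eq:system} with a cost $c\ge0$, and a labeled graph $\calG$ with a reachability graph $\calH$. Suppose that the nonnegative functions $\{V_\alpha\}_{\alpha\in\calS}$ and the local policies $\{\pi_A\}_{A\in\calS_\calH}$ satisfy~\eqref{eq:graph}. Define $\phi$ by~\eqref{eq:policy}, and set
\begin{equation}\label{eq:V}
V(x)\coloneqq\min_{A\in\calS_\calH}\,\max_{\alpha\in A}V_\alpha(x).
\end{equation}
Then $V(x)\ge J^\phi(x)\ge J^\star(x)$ for all $x\in\R^n$.
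\end{theorem}

\begin{proof}
Fix $x_0$ and $\sigma$. Let $x_k$ and $c_k$ be the closed-loop states and stage costs, and let $r_k\coloneqq V(x_0)-\sum_{j<k}c_j$. Call a node $A$ of $\calH$ \emph{affordable at time $k$} if $V_\alpha(x_k)\le r_k$ for all $\alpha\in A$.

By~\eqref{eq:V}, some node is affordable at time $0$. If some node is affordable at time $k$, then so is the minimizer $A=A^\star(x_k)$, whose local policy is the one applied. Take an edge $(A,B,\sigma(k))$ of $\calH$. Every $\beta\in B$ receives an edge labeled $\sigma(k)$ from some $\alpha\in A$, so~\eqref{eq:graph} gives
\begin{equation}\label{eq:step}
V_\beta(x_{k+1})\le V_\alpha(x_k)-c_k\le r_k-c_k=r_{k+1}.
\end{equation}
Thus $B$ is affordable at time $k+1$.

Some node is therefore affordable at every time. As the $V_\alpha$ are nonnegative, $r_k\ge0$ for all $k$, that is, $J^\phi_\sigma(x_0)\le V(x_0)$. This holds for every $\sigma$, and $J^\star\le J^\phi$ by definition.
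\end{proof}

In~\cite{ninite}, the function $V$ also serves as a terminal cost for model predictive control. This application needs the robust Bellman inequality, which is the first step of our induction.

\begin{corollary}[Robust Bellman inequality]\label{cor:bellman}
Under the assumptions of Theorem~\ref{thm:main},
\[
V(x)\ge c(x,\phi(x))+\max_{i\in\Mset}V\bigl(f_i(x,\phi(x))\bigr),\qquad\forall\,x\in\R^n.
\]
\end{corollary}

\begin{proof}
Take $x_0=x$ and any first mode $\sigma(0)=i$. Some node is affordable at time $1$, so $V(x_1)\le r_1=V(x)-c(x,\phi(x))$.
\end{proof}

\begin{remark}[Comparison with the original proof]\label{rem:comparison}
The proof in~\cite{ninite} has two stages. The first establishes Corollary~\ref{cor:bellman}: it selects a node of $B$ whose function is largest at the next state, follows an edge back into $A$, converts both sides into values of $V$, and maximizes over the modes. The second, \cite[Proposition~2]{ninite}, telescopes that inequality along a trajectory.

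The proof above compares each $V_\beta$ directly with the number $r_{k+1}$. No largest function has to be selected, and $V$ enters only as the initial budget. No second stage is needed, because $r_k\ge0$ is already the conclusion. Both proofs pass from $\beta\in B$ to a predecessor $\alpha\in A$, which is the content of Definition~\ref{def:reach}(ii) and goes back to \cite[Proposition~2]{angeli}. For scalar costs, our invariant is equivalent to $V(x_k)\le r_k$, which the original proof reaches by summation.
\end{remark}

\begin{remark}[The four assumptions used]
Besides~\eqref{eq:graph}, the proof invokes properties (i) and (ii), the minimality of $A^\star$ and the nonnegativity of the $V_\alpha$, each at one place. None of the four can be dropped, even for path-complete graphs. To see this, let $M=n=m=1$, $f_1\equiv0$ and $\calS=\{\alpha,\beta\}$.
\begin{itemize}
\item Let the only edge of $\calG$ be a loop at $\alpha$, and take $\calS_\calH=\{\{\beta\}\}$, $c\equiv1$ and $V_\alpha=V_\beta\equiv0$. Then~\eqref{eq:graph} is vacuous, $V\equiv0$ and $J^\phi\equiv\infty$. If $\calH$ has no edge, only (i) fails. If it has a loop, only (ii) fails.
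\item Let $\calG$ consist of a loop at each node, and let $\calH$ be its copy on singletons. Take $c(x,u)=|u|$, $V_\alpha\equiv0$, $\pi_{\{\alpha\}}\equiv0$, $V_\beta(x)=|x|$ and $\pi_{\{\beta\}}(x)=x$. Then~\eqref{eq:graph} holds, but selecting the non-minimizer $\{\beta\}$ at $x\ne0$ costs $|x|>0=V(x)$.
\item On the same graphs, $c\equiv0$ and $V_\alpha=V_\beta\equiv-1$ satisfy~\eqref{eq:graph}, but $V<J^\phi$.
\end{itemize}
\end{remark}

\section{Budget guarantees in the vector-valued setting}\label{sec:vector}

This section is not needed for Theorem~\ref{thm:main}. Its purpose is to show that the induction uses less structure than the original argument. Selecting a largest function requires totally ordered costs, whereas~\eqref{eq:step} does not. We used the total order only to define $V$ and $A^\star$, which supply an initial budget and one way of finding an affordable node.

\begin{theorem}\label{thm:vector}
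Consider system~\eqref{eq:system} and a labeled graph $\calG$ with a reachability graph $\calH$. Let $c$ and the $V_\alpha$ take values in $\R^d_{\ge0}$, and suppose that~\eqref{eq:graph} holds componentwise. Given $x_0\in\R^n$ and $r_0\in\R^d$, consider a controller that, at time $k$, selects any node $A_k\in\calS_\calH$ with $V_\alpha(x_k)\le r_k$ for all $\alpha\in A_k$, and sets
\[
u_k=\pi_{A_k}(x_k),\qquad r_{k+1}=r_k-c(x_k,u_k).
\]
If a selection is possible at time $0$, then, for every switching signal, it is possible at every time, and $\sum_{k=0}^\infty c(x_k,u_k)\le r_0$.
\end{theorem}

\begin{proof}
Once $A_k$ is selected, take an edge $(A_k,B,\sigma(k))$ of $\calH$. Each $\beta\in B$ receives an edge labeled $\sigma(k)$ from some $\alpha\in A_k$, so~\eqref{eq:step} holds componentwise with $c_k=c(x_k,u_k)$. Hence $B$ can be selected at time $k+1$. For every $k$ and any $\alpha\in A_k$, we then have $r_0-\sum_{j<k}c_j=r_k\ge V_\alpha(x_k)\ge0$.
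\end{proof}

This controller stores its budget, but does not need to observe the modes. Some memory is necessary in general, as is well known for multi-dimensional energy games~\cite{memory}. The next example shows that this remains so under~\eqref{eq:graph}.

\begin{example}\label{ex:vector}
Let $n=m=1$ and $M=d=2$. Denote by $e_1,e_2$ the unit vectors of $\R^2$, and let $\one=e_1+e_2$. The graph $\calG$ has nodes $1,2$ and edges $(\alpha,i,i)$ for $\alpha,i\in\{1,2\}$. Its copy $\calH$ on singletons is a reachability graph. Fix distinct nonzero states $s,a_1,a_2,t$, and set
\[
f_i(s,u)=a_i,\qquad f_i(a_i,u)=t,\qquad c(a_i,u)=e_i,\qquad
c(t,u)=\begin{cases}e_2&\text{if }u=1,\\ e_1&\text{otherwise.}\end{cases}
\]
All other transitions lead to $0$, and all other costs vanish. Take $\pi_{\{\alpha\}}\equiv\alpha$ and
\[
V_\alpha(s)=V_\alpha(a_1)=V_\alpha(a_2)=\one,\qquad V_\alpha(t)=\one-e_\alpha,\qquad V_\alpha=0\text{ elsewhere}.
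\]
For the edge $(\alpha,i,i)$, inequality~\eqref{eq:graph} reads $\one\ge\one$ at $s$, $\one\ge e_i+(\one-e_i)$ at $a_i$, and $\one\ge e_j$ at $a_j$ with $j\ne i$. It reads $\one-e_\alpha\ge\one-e_\alpha$ at $t$, and $0\ge0$ elsewhere. Theorem~\ref{thm:vector} therefore guarantees a total cost of at most $\one$ from $s$.

In contrast, a state feedback $\phi$ pays a fixed vector $e_j$ at $t$. Under the signal $\sigma\equiv j$, its total cost from $s$ is $2e_j\not\le\one$. The guarantee thus cannot be obtained from a state feedback and a nonnegative function of the state satisfying the robust Bellman inequality.
\end{example}

\section{Conclusion}

For nonnegative costs and nonnegative solutions of the graph-based Bellman inequalities, the bound of~\cite{ninite} follows from one invariant: some node of the reachability graph is always affordable. For scalar costs, the minimizing node is affordable whenever any node is, which explains why the policy of~\cite{ninite} does not need to know its budget. For vector-valued costs, the invariant survives, provided the controller stores the budget and selects an affordable node.

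\begin{thebibliography}{99}

\bibitem{abate}
A.~Abate, V.~Debauche, M.~Giacobbe, and D.~Roy.
Path-complete supermartingale certificates.
arXiv:2612.19033, 2026.

\bibitem{ahmadi}
A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo, and M.~Roozbehani.
Joint spectral radius and path-complete graph Lyapunov functions.
\emph{SIAM Journal on Control and Optimization}, 52(1), 2014. arXiv:1111.3427.

\bibitem{anand}
M.~Anand, R.~Jungers, M.~Zamani, and F.~Allg\"ower.
On the completeness and ordering of path-complete barrier functions.
arXiv:2503.19561, 2025.

\bibitem{angeli}
D.~Angeli, M.~Philippe, N.~Athanasopoulos, and R.~M. Jungers.
Path-complete graphs and common Lyapunov functions.
In \emph{Hybrid Systems: Computation and Control}, 2017. Numbering as in arXiv:1612.03983.

\bibitem{multisets}
N.~Athanasopoulos, K.~Smpoukis, and R.~M. Jungers.
Invariance in constrained switching.
arXiv:1702.00598, 2017.

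\bibitem{aubin}
J.-P. Aubin and H.~Frankowska.
The viability kernel algorithm for computing value functions of infinite horizon optimal control problems.
IIASA Working Paper WP-95-098, 1995.

\bibitem{energy}
K.~Chatterjee, L.~Doyen, T.~A. Henzinger, and J.-F. Raskin.
Generalized mean-payoff and energy games.
arXiv:1007.1669, 2010.

\bibitem{memory}
K.~Chatterjee, M.~Randour, and J.-F. Raskin.
Strategy synthesis for multi-dimensional quantitative objectives.
arXiv:1201.5073, 2012.

\bibitem{dellarossa}
M.~Della Rossa, T.~Alves Lima, M.~Jungers, and R.~M. Jungers.
Graph-based conditions for feedback stabilization of switched and LPV systems.
arXiv:2306.11548, 2023.

\bibitem{conference}
L.~Ninite, A.~Banse, G.~O. Berger, and R.~M. Jungers.
A path-complete approach for optimal control of switched systems.
arXiv:2602.04310, 2026.

\bibitem{ninite}
L.~Ninite, A.~Banse, G.~O. Berger, and R.~M. Jungers.
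Robust optimal control of arbitrarily switched systems: A path-complete framework.
arXiv:2607.15055, 2026.

\end{thebibliography}

\end{document}
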